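# Wavefunction Flows Without Interference: The Exact Power of Flow Models with Bounded Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow model carries a simple distribution to a complicated one along a learned velocity field. Layden et al. showed that a quantum computer can follow a smooth gradient flow coherently, and so prepare a qsample of its output. They asked whether this process is classically hard and whether it is universal. We determine exactly which qsamples it prepares, when the potential is efficiently computable and their regularity parameters are polynomial. Up to polynomial overhead, auxiliary coordinates and inverse-polynomial error, they are the qsamples that a *classical* reversible circuit prepares from a product state. They are also exactly those of autoregressive autoencoders, and those of Markov-chain annealing with computable weights. The class does not grow if the velocity field is discontinuous and only accurate in mean square, provided that speed and Fisher information are polynomial and the error is polynomially small. It follows that these flows can be sampled classically and that, under the decisional Diffie–Hellman assumption, they miss some efficiently preparable qsamples. By contrast, the discretized Hamiltonian is BQP-complete if the potential may oscillate at the grid scale. Finally, with an exact velocity oracle, speed $M$ and Fisher information $B^2$, a constant-accuracy sample takes $\Theta(MB)$ quantum queries and $\widetilde\Theta(M^2B^2)$ classical queries in the worst case, in every dimension.

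## I. Introduction

A generative model turns noise into samples from a distribution $\pi$. A circuit that prepares the *qsample* $|\pi\rangle=\sum_x\sqrt{\pi(x)}\,|x\rangle$ must also erase every record of how each sample was made. Erasure is the hard part. Aharonov and Ta-Shma [2] showed that achieving it for all efficient samplers would place statistical zero knowledge inside BQP. They also showed how to achieve it by annealing through rapidly mixing Markov chains.

Layden, Sweke, Havlíček, Chowdhury and Neklyudov [1] found a route through flow models [3, 4]. If a density $p_t$ is transported by a velocity field, then $\sqrt{p_t}$ solves a Schrödinger equation, which they call a wavefunction flow. They simulate it in polynomial time for smooth gradient fields, with no mixing assumption. They close with two questions. Can the output be classically hard to sample? Can general qsample circuits be converted into wavefunction flows, and is the simulation BQP-complete? Behind both lies the problem of identifying the qsamples that flow models prepare.

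The standard analysis of ODE solvers does not settle even the first question. The hypotheses of [1] allow large Lipschitz constants, for which bounds on trajectory errors grow exponentially, while the quantum error grows only linearly in time. The tensor-network simulations of [5] rely on low rank.

We solve the identification problem, up to polynomial overhead, auxiliary coordinates and inverse-polynomial error. Theorem 3 shows that six models define the same class. They include the flows of [1] with efficiently computable potentials and polynomial parameters, annealing with computable weights, and Toffoli circuits acting on product states. A Toffoli circuit only permutes amplitudes, so these qsamples can be prepared without interference.

The main step is Theorem 1. It turns a flow of bounded Fisher information into a forward and a backward random walk with nearly the same path law. Both walks are built from one bounded, mean-square accurate velocity field. Neither needs a score, a divergence or a Lipschitz bound. Run coherently, the backward walk erases the history of the forward walk.

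Section V answers the two questions under the hypotheses just described. It also shows that, in terms of speed and Fisher information, the worst-case quantum query advantage for drawing one sample is quadratic, up to a logarithm.

## II. Background

### A. Qsamples

We write $d_{\rm TV}$ for total variation distance, and use
$$d_{\rm TV}(\pi,\pi')\le\big\||\pi\rangle-|\pi'\rangle\big\|\le\sqrt{2d_{\rm TV}(\pi,\pi')}.$$

A distribution on bit strings is *autoregressive* if, for some fixed order of the bits, a given classical circuit computes the rational conditional probability of each bit given the earlier ones. Its qsample can be prepared with one controlled rotation per bit [6].

A Markov kernel is *explicit* if a given circuit lists the nonzero entries of any row. The path law of a sequence of explicit kernels, given its starting point, is autoregressive.

A *padding* of $\pi$ is a distribution $\pi\otimes\mu$, where $\mu$ is a given product distribution on extra bits.

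### B. Flow models

We work on the unit torus $\mathbb T^d$, for $t\in[0,1]$. The side length and duration in [1] can be scaled away at polynomial cost when they are polynomially bounded above and below. Unmarked function norms are $L^2$ norms.

A *flow* is a family of densities $p_t$ and a field $v_t$, with $\iint p|v|^2<\infty$, such that
$$\frac{d}{dt}\int f\,p_t=\int p_t\,v_t\cdot\nabla f\qquad\text{for all }f\in C^1,\tag{1}$$
in the time-integrated sense. Put $\psi_t=\sqrt{p_t}$. The flow has *bandwidth* $B\ge1$ if $2\|\nabla\psi_t\|\le B$ for all $t$. Equivalently, its Fisher information never exceeds $B^2$.

A *learned field* $u_t(x)$ is computed by a Boolean circuit from finitely many digits of $(t,x)$. Its error $\delta$ is defined by the flow matching loss,
$$\delta^2=\int_0^1\!\!\int p_t\,|u_t-v_t|^2\,dx\,dt.$$

**Definition 1 (Regular flow).** A flow is *$R$-regular* if $v=\nabla V$ and the following hold for some integer $s\ge(d+7)/4$. The functions $\psi_t$ and $V_t$ are in $C^{2s+2}$. The potential is $C^1$ in $t$, and $\Delta\psi_t$ and $\Delta(V_t\psi_t)$ are continuous in $t$. Finally, $|V|$, $|\partial_tV|$ and $c_s^{1/s}$ are at most $R$, where
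$$c_s=1+3\max_t\Big[(\|V_t\|_\infty+1)\|\Delta^{s+1}\psi_t\|+\|\Delta^{s+1}(V_t\psi_t)\|\Big].$$

These are the hypotheses of Theorems 1 and 2 of [1]. Given the initial state, their algorithm uses $\mathrm{poly}(d,R,1/\epsilon)$ steps to approximate the *grid state*, which is proportional to $\sum_{z\in\mathbb Z_N^d}\psi_1(z/N)|z\rangle$. We call $V$ *efficiently computable* if $b$ digits of $V_t(x)$ can be computed from leading digits of $(t,x)$ in time polynomial in $b$ and the instance size.

For a grid size $N$, let $\bar p_t$ be the law of $\lfloor NX\rfloor$ for $X\sim p_t$. For $\pi$ on $\{0,1\}^n$ and $d\ge n$, define a density $\pi^\sharp$ on $\mathbb T^d$ as follows. The leading binary digits of the first $n$ coordinates have law $\pi$, and all other digits are independent fair coins.

## III. Mapping the continuity equation to an autoencoder

### A. General case

**Definition 2 (Autoencoder).** An *$\epsilon$-autoencoder* for $\pi$ consists of an autoregressive distribution $P(x,y)$ and an autoregressive conditional distribution $Q(y|x)$, with $d_{\rm TV}(P,\pi Q)\le\epsilon$. The two bit orders are unrelated.

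This is a variational autoencoder [7] with a nearly exact posterior. One obtains $|\pi\rangle$, approximately, by preparing $|P\rangle$ and then undoing the preparation of $Q$.

**Definition 3 (Bridge).** An *$\epsilon$-bridge* from $\pi$ to $\pi'$ consists of two sequences of explicit kernels, $F$ running forward and $G$ running backward. Their path laws $\pi F$ and $\pi'G$ must be within $\epsilon$ in total variation.

A bridge carries an autoencoder $(P,Q)$ for $\pi$ to the autoencoder $(PF,GQ)$ for $\pi'$. The errors add, because
$$PF\approx(\pi Q)F=(\pi F)Q\approx\pi'GQ.\tag{2}$$
An autoencoder for a padding of $\pi$ gives one for $\pi$, by moving the extra bits into $y$.

**Theorem 1 (Flows give bridges).** *Consider a flow of bandwidth $B$, and a learned field with $|u|\le M$ and error $\delta$. Let $\epsilon\in(0,1)$, and let $N\ge4$ be a power of two. Suppose that*
$$B\delta\le\epsilon^2,\qquad N\ge \frac B\epsilon+\frac{\sqrt d\,MB^2}{\epsilon^2}.$$
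*Then a randomized classical algorithm outputs, with probability at least $1-\epsilon$, an $O(\epsilon)$-bridge from $\bar p_0$ to $\bar p_1$. Its running time is polynomial in $d$, $M$, $N$, $1/\epsilon$ and the circuit size of $u$.*

*Proof.* See Appendix A. ∎

The conclusion concerns the true endpoint $p_1$, although the algorithm sees only $u$. Some bound on $B\delta$ is necessary, since a constant error much larger than $1/B$ can move a bump of width $1/B$ off itself.

### B. Special case: regular flows

Definition 1 gives no pointwise bound on the velocity, which may be very large where the density is small. The next lemma shows that this does no harm.

**Lemma 2.** *An $R$-regular flow has bandwidth $2\sqrt R$. If its potential is efficiently computable, then for every $\delta\in(0,1)$ it has an efficiently constructible learned field of error at most $\delta$, with $|u|\le\mathrm{poly}(d,R,1/\delta)$. For $N\ge d$, its grid state is within $6c_s(d/N)^{2s}+2\sqrt{dR}/N$ of $|\bar p_1\rangle$.*

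*Proof.* See Appendix B. ∎

### C. Context

Comparing forward and backward path laws is the idea behind fluctuation theorems [8], annealed importance sampling [9] and diffusion models [10]. Stochastic versions of flow models, such as those of [11], use a score to compensate for the added noise. Here the noise is weak enough to leave uncompensated in both directions of time. The Fisher information bounds the cost of doing so.

Our walks are upwind schemes with added diffusion; see [12] for the probabilistic view of such schemes. Their analysis uses a commutator estimate in the style of DiPerna and Lions [13], with the derivative placed on the density.

## IV. The qsamples that flow models prepare

Consider a family of distributions $\pi=\pi_w$ on bit strings, indexed by strings $w$. "Polynomial" means polynomial in $|w|$ and $1/\epsilon$. The family *has* an object if, given $w$ and $\epsilon$, a randomized polynomial-time algorithm outputs the circuits describing it with probability at least $1-\epsilon$. The proofs also apply to nonuniform circuit families.

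**Theorem 3 (Characterization).** *A family has one of the following if and only if it has all of them.*

**(a) Regular flow.** *An $R$-regular flow with efficiently computable potential and polynomial $d,R$. In total variation, $p_0$ is within $\epsilon$ of uniform and $p_1$ is within $\epsilon$ of $\pi^\sharp$.*

**(b) Learned flow.** *A learned field with $|u|\le M$ and $B\delta\le\epsilon^2$, for some flow of bandwidth $B$ with endpoints as in (a). Here $d,M,B$ are polynomial.*

**(c) Autoencoder.** *An $\epsilon$-autoencoder for $\pi$.*

**(d) Reversible circuit.** *A circuit $\Pi$ of NOT, CNOT and Toffoli gates, and product distributions $\mu,\mu'$, with $\|\Pi|\mu\rangle-|\pi\rangle|\mu'\rangle\|\le\epsilon$.*

**(e) Annealing schedule.** *A sequence of explicit reversible chains on a common cube $\{0,1\}^m$, whose stationary laws $\rho_i$ are proportional to circuit-computed positive integers. All spectral gaps and all overlaps $\sum_x\min\{\rho_i(x),\rho_{i+1}(x)\}$ are at least inverse polynomial. The first law is within $\epsilon$ of a given product distribution, and the last is within $\epsilon$ of a padding of $\pi$.*

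**(f) Tractable quantum circuit.** *A circuit of gates on at most three qubits, applied to $|0\cdots0\rangle$, whose output distribution is within $\epsilon$ of a padding of $\pi$. After each gate, the probability of any basis string is classically computable to $b$ digits, in time polynomial in $b$, $|w|$ and $1/\epsilon$.*

*Proof.* See Appendix C. ∎

We call such families *flow-representable*. The equivalence of (a) and (b) shows that the smoothness and gradient assumptions of [1] cost no generality, once extra coordinates are allowed. Condition (e) is the Markov-chain setting of [2], for chains of full support with computable weights. So whenever a flow reaches a target, some annealing schedule on a larger space reaches it too, and conversely. Condition (f) says which qsamples can be compiled from circuits into regular flows.

Several links in the proof adapt known constructions. Autoencoders were related to flows with extra coordinates in [14], and our addition there is a gradient flow that satisfies Definition 1. The passage from (c) to (d) uses coherent state exchange [15]. The passage from (f) to (c) uses gate-by-gate sampling [16], and that from (e) to (c) uses [8, 9]. The closest precedent in spirit is the work of Bravyi and Terhal [17]. They sample frustration-free stoquastic adiabatic evolutions classically, and realize reversible circuits as ground states.

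## V. Consequences for quantum advantage

### A. Sampling and testing

**Corollary 3.1.**

*(i) For flow-representable $\pi,\pi'$, a classical polynomial-time algorithm samples $\pi$ to within $\epsilon$. It also estimates $d_{\rm TV}(\pi,\pi')$ and $\langle\pi|\pi'\rangle$ to within $\epsilon$, with probability at least $2/3$.*

*(ii) Consider an $R$-regular flow with efficiently computable potential, whose source is a product of efficiently integrable one-dimensional densities. There is an $N_0=\mathrm{poly}(d,R,1/\epsilon)$ with the following property. For every power of two $N\ge N_0$, a position measurement of the grid state can be sampled classically to within $\epsilon$, in time polynomial in $d,R,N,1/\epsilon$ and the instance size.*

*Proof.* See Appendix D. ∎

Part (ii) answers Question 1 of [1] negatively for these flows. Part (i) shows that overlap estimation, which drives the reduction from statistical zero knowledge in [2], is classical for them as well.

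The corollary does not dequantize every later use of a qsample. For example, the law of $(x,a^x\bmod q)$ for a uniform bit string $x$ is autoregressive, and Fourier sampling its qsample is Shor's algorithm [18].

### B. Circuits and flows

**Corollary 3.2.** *If one-way functions exist, some efficiently samplable family is not flow-representable. If decisional Diffie–Hellman is classically hard in prime-order subgroups of $\mathbb Z_q^*$, there is such a family whose qsamples are also efficiently preparable.*

*Proof.* See Appendix D. ∎

Question 2 of [1] can also be asked of the discretized Hamiltonian $H_t=i[K,D_{V_t}]$, with no requirement that it approximate a continuous flow. Here $D_{V_t}$ multiplies by $V_t$ on the grid. The matrix $K$ has eigenvalue $|k|^2/2$ on the plane wave with $k\in2\pi\{-N/2,\dots,N/2-1\}^d$. In this reading the answer is positive.

**Theorem 4 (Universality at the grid scale).** *Let $N\ge2$ be a polynomially bounded power of two. Every circuit of $Y$-rotations and controlled $Y$-rotations is implemented exactly by some $H_t$, on the last digits of the coordinates, with all other digits in $|+\rangle$. At each time, $V_t$ is a multiple of $\cos(\pi Nx_i)$ or of $\cos(\pi Nx_i)\cos(\pi Nx_j)$, and $|V|$ and $|\partial_tV|$ are polynomial.*

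*Hence these Hamiltonians prepare every efficiently preparable qsample. Estimating a one-digit marginal of their output, starting from the uniform superposition, is BQP-complete.*

*Proof.* See Appendix D. ∎

So the discrete dynamics are universal when the potential oscillates at the grid scale. For the regular flows and fine grids of Corollary 3.1(ii), the same estimation problem is in promise-BPP.

### C. The remaining advantage is quadratic

Suppose that we have an exact oracle for $v$, and one sample or qsample of $p_0$. We count only oracle queries, and allow continuous registers and arbitrary operations between queries.

**Theorem 5 (Query complexity).** *Consider flows with $v$ and $\sqrt p$ smooth, $|v|\le M$ and bandwidth $B$. No other bound on derivatives is assumed. Let $\Lambda=MB\ge2$ and $\epsilon\in(0,1)$. In every dimension:*

*(i) $O(\Lambda/\epsilon^2)$ quantum queries transform $\sqrt{p_0}$ into $\sqrt{p_1}$, to within $\epsilon$.*

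*(ii) $O(\Lambda^2\epsilon^{-2}\log(\Lambda/\epsilon))$ classical queries sample $p_1$, to within $\epsilon$.*

*(iii) If $B$ and $\Lambda$ exceed an absolute constant, sampling $p_1$ to within $1/10$ requires $\Omega(\Lambda)$ quantum queries and $\Omega(\Lambda^2)$ classical queries in the worst case.*

*Proof.* See Appendix E. ∎

Part (i) uses a transducer in the sense of Belovs, Jeffery and Yolcu [19]. Transducers and feedback constructions have recently been used to simulate dynamics [20, 21], with a cost for transport in [21] that is linear in the inverse mesh spacing. The cost here depends on the Fisher information of the solution, and there is no mesh. Part (iii) is a reduction from mean estimation, as in the lower bounds for ODEs in [22].

## VI. Conclusion

Under polynomial bounds on speed and Fisher information, accurate flow models prepare the same qsamples as annealing with computable weights, and as classical reversible circuits on product states. Whether a distribution is flow-representable is therefore a classical question: does it have an efficient autoencoder? Two boundaries of this statement remain open.

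**Question 1.** Does Theorem 1 survive if the speed bound is replaced by a bound on the kinetic energy $\iint p|u|^2$?

**Question 2.** Does the equivalence of (b) and (c) hold at exponentially small error, with a suitable replacement for the bandwidth condition?

## Appendix A: Proof of Theorem 1

In all appendices, $C$ denotes an absolute constant that may change from line to line. Functions on the torus are extended periodically, and we often suppress the time index.

### 1. An exact continuity equation on the grid

Let $U$ be uniform on $[0,1]^d$. Let $Z$ have independent coordinates with the Laplace density $\ell(y)=e^{-|y|}/2$. For a site $z\in\mathbb Z_N^d$, write $\mathbb E_zf$ for the mean of $f((z+U+Z)/N)$. For an edge $\alpha=(z,z+e_j)$, define $\mathbb E_\alpha$ in the same way, with $U_j$ replaced by $1$. Set
$$r(z)=N^{-d}\,\mathbb E_zp,\qquad m_\alpha=N^{-d}\,\mathbb E_\alpha p,\qquad J_\alpha=N^{1-d}\,\mathbb E_\alpha[pv_j],\qquad b_\alpha=\mathbb E_\alpha u_j.$$
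Then $r_t$ is the law of $\lfloor NX+Z\rfloor \bmod N$ for $X\sim p_t$. It is bounded below by a positive number independent of $t$.

The density of $U_j+Z_j$ is $k(y)=\int_0^1\ell(y-a)\,da$, and $k'(y)=\ell(y)-\ell(y-1)$. Equation (1) therefore gives
$$\dot r(z)=\sum_j\big(J_{(z-e_j,z)}-J_{(z,z+e_j)}\big).\tag{A1}$$

The function $k(y)$ is within a factor $3$ of both $\ell(y)$ and $\ell(y-1)$, and its integer translates sum to $1$. Hence, for either endpoint $w$ of $\alpha$ and any $g\ge0$,
$$\frac13\le\frac{r(w)}{m_\alpha}\le3,\qquad\sum_{\alpha\parallel e_j}N^{-d}\,\mathbb E_\alpha g\le3\int g.\tag{A2}$$
The Laplace and uniform laws have Poincaré constants $4$ and $\pi^{-2}$. By tensorization [23],
$$\mathrm{Var}_\alpha\psi\le5N^{-2}\,\mathbb E_\alpha|\nabla\psi|^2.\tag{A3}$$

**Lemma A1.** *Let $\delta_t^2=\int p_t|u_t-v_t|^2$. Then*
$$\sum_\alpha\frac{(J_\alpha-Nm_\alpha b_\alpha)^2}{m_\alpha}\le C\big(N^2\delta_t^2+dM^2B^2\big),\qquad\sum_\alpha\sum_{w\in\alpha}\frac{(m_\alpha-r(w))^2}{m_\alpha}\le\frac{CB^2}{N^2}.$$

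*Proof.* Since $u_j-b_\alpha$ has mean zero under $\mathbb E_\alpha$,
$$N^{d-1}(J_\alpha-Nm_\alpha b_\alpha)=\mathbb E_\alpha[p(v_j-u_j)]+\mathbb E_\alpha\big[(\psi^2-(\mathbb E_\alpha\psi)^2)(u_j-b_\alpha)\big].$$
By Cauchy–Schwarz, the square of the first term is at most $\mathbb E_\alpha p\cdot\mathbb E_\alpha[p(v_j-u_j)^2]$. For the second, factor the difference of squares and use $|u_j-b_\alpha|\le2M$. Its square is at most $16M^2\,\mathbb E_\alpha p\cdot\mathrm{Var}_\alpha\psi$. Summing with (A2) and (A3) proves the first estimate.

By (A2), $(m_\alpha-r(w))^2/m_\alpha\le C(\sqrt{m_\alpha}-\sqrt{r(w)})^2$. A random point for $\mathbb E_w$ is a random point $X$ for $\mathbb E_\alpha$, shifted by $ae_j/N$, where $a$ is uniform on $[-1,0]$ or on $[0,1]$. The triangle inequality in $L^2$ gives
$$N^d\big(\sqrt{m_\alpha}-\sqrt{r(w)}\big)^2\le\mathbb E\big(\psi(X+ae_j/N)-\psi(X)\big)^2\le N^{-2}\int_0^1\mathbb E\,|\partial_j\psi(X+\tau ae_j/N)|^2\,d\tau.$$
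Sum over edges with (A2), and then over $j$. ∎

### 2. The two walks

Put $\nu=\epsilon^2N^2/B^2$, and write $a^\pm=\max(\pm a,0)$. The *forward walk* starts from $r_0$. It crosses $\alpha$ in direction $\pm e_j$ at rate
$$q_\alpha^\pm=\nu+Nb_\alpha^\pm.$$
The *backward walk* starts from $r_1$ and runs from time $1$ to time $0$. It makes the reverse of each jump at the same rate. The rates of both walks are computed from $u$ alone.

We compare both walks with a reference process, used only in the analysis. Its flux across $\alpha$ in direction $\pm e_j$ is
$$f_\alpha^\pm=\nu m_\alpha+J_\alpha^\pm.$$
That is, its jump rate is this flux divided by $r$ at the source of the jump. These rates are integrable in time. The net flux is $J_\alpha$, so by (A1) the process started from $r_0$ has marginals $r_t$. Its time reversal is a Markov process with the same fluxes, reversed.

Let $\Phi(a,b)=a\log(a/b)-a+b$, so that $\Phi(a,b)\le(a-b)^2/b$. By the relative entropy formula for jump processes, the relative entropy of the reference path law with respect to either walk is
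$$\int_0^1\sum_{\alpha,\pm}\Phi\big(f_\alpha^\pm,\ r(w)\,q_\alpha^\pm\big)\,dt.$$
Here $w$ is the source of the jump for the forward walk, and its target for the backward walk. In both cases $r(w)q_\alpha^\pm\ge\nu m_\alpha/3$, and
$$|f_\alpha^\pm-r(w)q_\alpha^\pm|\le|J_\alpha-Nm_\alpha b_\alpha|+(\nu+NM)\,|m_\alpha-r(w)|.$$
By Lemma A1, both relative entropies are at most
$$C\left(\frac{N^2\delta^2}{\nu}+\frac{dM^2B^2}{\nu}+\frac{\nu B^2}{N^2}\right)=C\left(\frac{B^2\delta^2}{\epsilon^2}+\frac{dM^2B^4}{\epsilon^2N^2}+\epsilon^2\right)\le3C\epsilon^2.$$
By Pinsker's inequality, the path laws of the two walks are within $O(\epsilon)$ of each other.

We may replace the starting laws $r_0,r_1$ by $\bar p_0,\bar p_1$. Indeed, $Z$ has covariance $2I$, so
$$d_{\rm TV}(r_t,\bar p_t)\le\mathbb E\,\|\psi_t(\cdot-Z/N)-\psi_t\|\le\sqrt2\,\|\nabla\psi_t\|/N\le\epsilon.$$

### 3. Explicit kernels

The total jump rate of either walk is at most $\Gamma=2d(\nu+NM)$. Divide $[0,1]$ into $D=\lceil2\Gamma+\Gamma^2/\epsilon\rceil$ equal intervals, and record the walks only at the endpoints. On each interval, replace the transition matrix by the identity plus the integral of the generator. This is a stochastic matrix with at most $2d+1$ nonzero entries per row. It differs from the true matrix by $O(\Gamma^2/D^2)$ per row, so the path laws change by $O(\epsilon)$.

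It remains to compute the averages of $b_\alpha^\pm$ over each interval. Additive accuracy $\epsilon/(dN)$ changes the path laws by $O(\epsilon)$. Sample times in the interval. At each time, estimate $b_\alpha$ by sampling $u_j$, then average the positive and negative parts. The finitely many digits read by $u$ can be sampled with exponentially small bias.

By Hoeffding's inequality, polynomially many samples make each estimate fail with probability at most $\epsilon/(2DdN^d)$. With probability at least $1-\epsilon$, one random seed therefore works for every interval, edge and sign. Fixing that seed makes the kernels explicit. ∎

## Appendix B: Proof of Lemma 2

Hölder's inequality for Fourier coefficients gives $\|\Delta f\|\le\|f\|^{s/(s+1)}\|\Delta^{s+1}f\|^{1/(s+1)}$. Hence $\|\Delta\psi\|\le R$ and $\|\Delta(V\psi)\|\le R^2$. In particular $\|\nabla\psi\|^2\le R$, which is the bandwidth bound.

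Fix a coordinate, and write $\partial$ for the derivative in it. Put $W=V+2R\in[R,3R]$ and $g=W\psi\ge0$. Since $\|\partial^2f\|\le\|\Delta f\|$,
$$\|\partial^2\psi\|\le R,\qquad\|\partial^2g\|\le3R^2,\qquad\|\partial g\|\le3R^{3/2}.$$

**A fourth moment bound.** We use an inequality of the type proved in [24]. For nonnegative $f\in C^2$,
$$\int_{f>0}\frac{|\partial f|^4}{f^2}\le9\|\partial^2f\|^2.\tag{B1}$$
To prove it, let $I_\tau=\int|\partial f|^4/(f+\tau)^2$. Integration by parts gives
$$I_\tau=3\int\frac{|\partial f|^2\,\partial^2f}{f+\tau}\le3\sqrt{I_\tau}\,\|\partial^2f\|,$$
and we let $\tau\downarrow0$.

Now $\psi\,\partial V=\partial g-W\partial\psi$ and $\psi^{-2}\le9R^2g^{-2}$. Applying (B1) to $g$ and to $\psi$ yields
$$\int p\,|\partial V|^4\le CR^6.\tag{B2}$$

**Finite differences.** Let $D$ be the forward difference quotient with step $h\le1$. Let $W_h$ be $W$ shifted by that step, and put $\omega=W_h-W$. The identity $Dg=\psi\,DV+W_hD\psi$ gives
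$$\psi\,(DV-\partial V)=(Dg-\partial g)-W_h(D\psi-\partial\psi)-\omega\,\partial\psi.$$
The first two terms have total norm at most $3hR^2$. The same identity gives $\|\omega\psi\|=h\|\psi DV\|\le6hR^{3/2}$. Also, $|\omega|\le2R$, and $\partial\psi=0$ wherever $\psi=0$. So Cauchy–Schwarz and (B1) give
$$\|\omega\,\partial\psi\|^2\le\|\omega^2\psi\|\cdot3\|\partial^2\psi\|\le36hR^{7/2}.$$

Define each component of $u$ by clipping $DV$ to $[-M_0,M_0]$. By (B2) and the last two bounds, the squared error is at most $Cd(hR^4+R^6/M_0^2)$. Choose $1/h$ and $M_0$ polynomially large, and compute $V$ to accuracy $h\delta/(4\sqrt d)$. The resulting field has error at most $\delta$, and $|u|\le\sqrt d\,M_0$.

**The grid state.** Let $f$ be the trigonometric interpolant of $\psi=\psi_1$ on the grid. The interpolation bound in Appendix B of [1] gives
$$E:=\|f-\psi\|\le(d/N)^{2s+2}\|\Delta^{s+1}\psi\|\le c_s(d/N)^{2s}.$$
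Let $\psi^\square$ equal $\psi(z/N)$ on the cell $z/N+[0,1/N)^d$. By the discrete Parseval identity, $\|\psi^\square-f\|^2$ is the average of $\|f(\cdot+a)-f\|^2$ over $a\in[0,1/N)^d$. Thus $\|\psi^\square-\psi\|\le3E+\sqrt{dR}/N$.

Taking norms cell by cell shows that $N^{-d/2}\sum_z\psi(z/N)|z\rangle$ is within this distance of $|\bar p_1\rangle$. Normalization at most doubles the distance. ∎

## Appendix C: Proof of Theorem 3

Constant factors and fixed powers of $\epsilon$ do not matter, since $\epsilon$ is an input.

### 1. From flows to autoencoders

Lemma 2 gives (a)⇒(b). Under (b), $\bar p_0$ is within $\epsilon$ of uniform, and $\bar p_1$ is within $\epsilon$ of a padding of $\pi$. Theorem 1 and (2) give (c).

### 2. From autoencoders to regular flows

Use one coordinate for each of the $d$ bits of $(x,y)$. The bit of a coordinate is its leading binary digit. Let $H=\lceil d/\epsilon\rceil$. Round all conditional probabilities of $P$ and $Q$ to multiples of $1/H$ in $[1/H,1-1/H]$. The autoencoder error is then at most $3\epsilon$.

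**The motion.** A *stage* acts on one coordinate $\xi$. It moves a breakpoint $c(t)$ from $\alpha$ to $\beta$, stretching the arcs $[0,c]$ and $[c,1]$ affinely. The numbers $\alpha,\beta$ may depend on the bits of other coordinates, which we call controls. The velocity is the $\xi$-derivative of
$$\frac{\dot c\,\xi^2}{2c}\quad\text{on }(0,c),\qquad-\frac{\dot c\,(1-\xi)^2}{2(1-c)}\quad\text{on }(c,1).\tag{C1}$$

First visit all coordinates in the order of $P$. Take $\beta=1/2$, and let $\alpha$ be the conditional probability that the current bit is $0$. These stages carry the uniform density to $P^\sharp$.

Then visit the coordinates of $y$ in the reverse of the order of $Q$. Take $\alpha=1/2$, and let $\beta$ be the corresponding conditional probability under $Q$. Applied to $(\pi Q)^\sharp$, each of these stages makes its coordinate uniform and independent of the rest. Together they carry $(\pi Q)^\sharp$ to $\pi^\sharp$.

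The whole motion thus carries the uniform density to within $3\epsilon$ of $\pi^\sharp$. It is not yet smooth, nor a gradient flow. We fix both defects by emptying the region near its discontinuities.

**The source.** Let $s=\lceil(d+7)/4\rceil$. Let $\vartheta$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with derivative proportional to $(a(1-a))^{2s+2}$ in between. Then $\vartheta\in C^{2s+2}$. Markov's polynomial inequality gives $|\vartheta^{(k)}|\le(2(4s+5)^2)^k$. Give the stages equal durations, and move $c$ with the time profile $\vartheta$.

Put $\gamma=\epsilon/(8d)$, and define a bump on $[0,1]$ by
$$b(a)=\vartheta(a/\gamma-1)\,\vartheta((1-a)/\gamma-1).$$
In each coordinate, place a rescaled copy of $b$ in each of the $H$ intervals of length $1/H$. Let $\psi_0$ be the normalized product over coordinates. Then $p_0$ is within $4\gamma d\le\epsilon$ of uniform. Let $p_t$ be its image under the motion, so that $p_1$ is within $4\epsilon$ of $\pi^\sharp$.

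**The potential.** The support of $p_0$ consists of $H^d$ disjoint boxes. Every stage is affine on each box and takes it to another box. Slopes are at least $1/2$ on the first visit to a coordinate, and at least $2/H$ on the second. So, on the support, the active coordinate stays at distance at least $\rho=\gamma/H^2$ from $\{0,c\}$. Likewise, each control stays at distance at least $\rho$ from $\{0,1/2\}$.

Define $V$ by multiplying (C1) by $\vartheta(4\,\mathrm{dist}/\rho-1)$ for each of these distances. This potential vanishes near every discontinuity. It is therefore $C^{2s+2}$ in space and $C^1$ in time. It is efficiently computable, and $|V|$ and $|\partial_tV|$ are polynomial. Near the support, all cutoffs equal $1$ and all control bits are constant. There $\nabla V$ is exactly the prescribed velocity, so $(p,\nabla V)$ is a flow.

**Regularity.** At each time, $\psi_t$ is $H^{-d/2}$ times a sum of $H^d$ normalized product bumps with disjoint supports. Each factor is a copy of $b$ rescaled to width at least $H^{-2}$. Hence
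$$\|\partial^\kappa\psi_t\|\le A^{|\kappa|}\quad\text{for }|\kappa|\le2s+2,\qquad A=4(4s+5)^2H^2/\gamma.$$
On each box, $V_t$ is a quadratic polynomial in one variable, with polynomially bounded coefficients. Leibniz's rule gives the same bound for $V_t\psi_t$, up to a polynomial factor.

Expanding $\Delta^{s+1}$ into $d^{s+1}$ derivatives gives $c_s\le\mathrm{poly}\cdot(dA^2)^{s+1}$. So $c_s^{1/s}$ is polynomial. The boxes move continuously, which gives the required continuity in $t$. This proves (c)⇒(a).

### 3. From autoencoders to reversible circuits

Write $|\theta\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. Let $\theta_0,\dots,\theta_H$ be equally spaced angles from $0$ to a right angle. Following [15], take the product state $|\lambda\rangle=|\theta_1\rangle\cdots|\theta_H\rangle$, which we call the ladder.

To turn a fresh qubit $|\theta_0\rangle$ into $|\theta_j\rangle$, cyclically shift it with the first $j$ ladder qubits. Each of those ladder angles drops by one step. The overlap of the new ladder with $|\lambda\rangle$ is $\cos^j\theta_1=1-O(1/H)$.

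A reversible circuit can compute $j$ from control bits, perform the shift, and uncompute $j$. This implements any controlled rotation of a fresh qubit by an angle in $[\theta_0,\theta_H]$, and returns the ladder, with error $O(H^{-1/2})$. Errors for different control strings are orthogonal, so the bound also holds for superpositions.

Apply this bit by bit to $P$ and to $Q$. We obtain reversible circuits with
$$\Pi_P|0\rangle|0\rangle|\lambda\rangle\approx|P\rangle|\lambda\rangle,\qquad\Pi_Q|\pi\rangle|0\rangle|\lambda\rangle\approx|\pi Q\rangle|\lambda\rangle.$$
Each error is $O(d/\sqrt H)$, where $d$ is the number of bits. Thus $\Pi_Q^{-1}\Pi_P$ takes a product state to within $\sqrt{2\epsilon}+O(d/\sqrt H)$ of $|\pi\rangle|0\rangle|\lambda\rangle$. Taking $H=\lceil d^2/\epsilon\rceil$ proves (c)⇒(d).

### 4. From reversible circuits to annealing, and back

**(d)⇒(e).** Perturb the biases of $\mu$ to dyadic numbers in $(0,1)$, and take $\epsilon\le1/2$ dyadic. Add a flag bit that equals $1$ with probability $a$. On this product distribution of $m$ bits, resampling a random bit is a reversible chain with gap $1/m$. Relabel its states by applying $\Pi$ when the flag is $1$. The chain remains explicit, with computable weights.

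Take the two chains with $a=\epsilon$ and $a=1-\epsilon$. Their stationary laws overlap by $2\epsilon$. The first is close to a product distribution, and the second is close to a padding of $\pi$.

**(e)⇒(c).** By (2), it suffices to build an $O(\eta)$-bridge between consecutive laws $\rho,\rho'$, for any inverse-polynomial $\eta$. Let their weights be $w,w'\in[1,2^b]$, their overlap be $\omega$, and their gaps be at least $\gamma\in(0,1]$.

Add a flag bit. Let $\sigma_c$ have weights $w(x)$ at $(x,0)$ and $c\,w'(x)$ at $(x,1)$. Consider the following reversible chain. With probability $1/2$ it stays put. With probability $1/4$ it takes a step of the chain selected by the flag. With probability $1/4$ it attempts a Metropolis flip of the flag.

We bound its gap uniformly in $c$. Let $a$ be the probability that the flag is $1$. For a function $f=(f_0,f_1)$, let $\bar f_0,\bar f_1$ be the means under $\rho,\rho'$. Then
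$$\mathrm{Var}_{\sigma_c}f=(1-a)\mathrm{Var}_\rho f_0+a\,\mathrm{Var}_{\rho'}f_1+a(1-a)(\bar f_0-\bar f_1)^2,$$
$$\omega(\bar f_0-\bar f_1)^2\le3\Big[\mathrm{Var}_\rho f_0+\mathrm{Var}_{\rho'}f_1+\sum_x\min(\rho,\rho')(f_0-f_1)^2\Big].$$
Also $a(1-a)\min(\rho,\rho')\le\min((1-a)\rho,a\rho')$. Comparison with the Dirichlet form shows that the gap is at least $\omega\gamma/16$.

Let $c_j=\eta2^{-b}(1+\tau)^j$, stopping at the first $J$ with $c_J\ge2^b/\eta$. Write $\sigma_j=\sigma_{c_j}$. Up to a constant flag bit, $\sigma_0$ and $\sigma_J$ are within $\eta$ of $\rho$ and $\rho'$.

The forward process starts from $\sigma_0$ and runs chains $1,\dots,J$ in turn. Each runs long enough to mix to within $\tau$ from any state. Polynomially many steps suffice, since all stationary probabilities are at least $2^{-\mathrm{poly}}$. The backward process starts from $\sigma_J$ and runs the same steps in reverse order.

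Let $x_j$ be the state after chain $j$. By reversibility, the ratio of forward to backward path probability is
$$\prod_{j=0}^{J-1}\frac{\sigma_j(x_j)}{\sigma_{j+1}(x_j)}.$$
Each factor lies in $[(1+\tau)^{-1},1+\tau]$, so $\mathrm{KL}(\sigma_j\|\sigma_{j+1})\le\tau^2$. In the forward process, the law of $x_j$ is within $\tau$ of $\sigma_j$. The relative entropy of the path laws is therefore $O(J\tau^2)=O((b+\log(1/\eta))\tau)$. An inverse-polynomial $\tau$ makes it at most $\eta^2$, and Pinsker's inequality gives the bridge.

### 5. Tractable quantum circuits

**(d)⇒(f).** Prepare $|\mu\rangle$ with one-qubit rotations, then apply $\Pi$. Any intermediate probability is found by running the classical gates backward and evaluating a product.

**(f)⇒(c).** Let $\rho,\rho'$ be the basis distributions before and after a gate on a set $S$ of qubits. They have the same marginal outside $S$. Let the forward kernel resample $S$ from its conditional law under $\rho'$, as in [16]. Let the backward kernel do the same under $\rho$. The two joint laws of consecutive states coincide, so these kernels form an exact bridge.

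If there are $m$ qubits, computing probabilities to $b$ digits costs $O(2^{m-b})$ in total variation per gate. A polynomial $b$ suffices, and (2) gives the autoencoder. ∎

## Appendix D: Proofs of Corollaries 3.1 and 3.2, and of Theorem 4

**Proof of Corollary 3.1.** Take an $\epsilon$-autoencoder. Sampling $P$ and discarding $y$ samples $\pi$ to within $\epsilon$. Given $x$, draw $y\sim Q(\cdot|x)$ and put $\hat\pi(x)=P(x,y)/Q(y|x)$. Then
$$\sum_x\mathbb E\,|\hat\pi(x)-\pi(x)|\le2\epsilon.\tag{D1}$$

Let $h(a,b)=|a-b|/(a+b)$, with $h(0,0)=0$. For $x\sim(\pi+\pi')/2$, the mean of $h(\pi(x),\pi'(x))$ is $d_{\rm TV}(\pi,\pi')$. The mean of $\sqrt{1-h^2}$ is $\langle\pi|\pi'\rangle$. For nonnegative arguments,
$$(a+b)\,|h(a,b)-h(\hat a,\hat b)|\le2\big(|a-\hat a|+|b-\hat b|\big).$$
So using the estimates (D1) and the approximate samplers changes these two means by $O(\epsilon)$ and $O(\sqrt\epsilon)$. Averaging polynomially many samples, with $\epsilon$ rescaled, proves (i).

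For (ii), $\bar p_0$ is autoregressive up to negligible error. Lemma 2, Theorem 1 and (2) give an autoencoder for $\bar p_1$. The last statement of Lemma 2 compares $\bar p_1$ with the grid state. ∎

**Proof of Corollary 3.2.** Suppose that $\pi$ is flow-representable, and that its support is at most $1/100$ of a set $S$ of known size. Consider the test that accepts $x$ when $\hat\pi(x)>1/|S|$.

By (D1) and Markov's inequality, it accepts a uniform element of $S$ with probability at most $1/100+2\epsilon$. It rejects $x\sim\pi$ only if $\pi(x)\le2/|S|$ or $\hat\pi(x)\le\pi(x)/2$. This has probability at most $2/100+4\epsilon$. For a small constant $\epsilon$, the test distinguishes $\pi$ from uniform in polynomial time.

One-way functions yield length-doubling pseudorandom generators [25]. Their output distributions are therefore not flow-representable.

The same test applies to triples $(g^a,g^b,g^{ab})$, with $S$ the set of all triples in the group. These triples are classically samplable. To prepare their qsample, form the uniform superposition over $(a,b)$, compute the triple, and erase $(a,b)$ with the discrete logarithm algorithm [18]. ∎

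**Proof of Theorem 4.** In one coordinate, the constant vector and the alternating vector $(-1)^z$ are eigenvectors of $K$, with eigenvalues $0$ and $\pi^2N^2/2$. They span the states in which every digit but the last is $|+\rangle$. On this qubit, $K$ acts as $\eta(1-X)$ with $\eta=\pi^2N^2/4$. Multiplication by $\cos(\pi Nx)$ acts as $Z$.

The potentials $Z_1$ and $Z_1Z_2$ thus give the Hamiltonians
$$-2\eta Y_1\qquad\text{and}\qquad-2\eta\,(Y_1Z_2+Z_1Y_2).$$
Smooth pulses of the first give all $Y$-rotations. The two terms of the second commute. Conjugation by the rotation $iY_1$ fixes $Y_1Z_2$ and negates $Z_1Y_2$. So one plain pulse and one conjugated pulse give $e^{i\theta Y_1Z_2}$, for any $\theta$.

The gates $e^{i\theta Y_1}e^{-i\theta Y_1Z_2}$ are the controlled $Y$-rotations. Each gate takes a constant number of pulses, so $|V|$ and $|\partial_tV|$ are polynomial. Initial rotations take $|+\rangle$ to $|0\rangle$.

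These gates simulate any quantum circuit, with one extra qubit that records real and imaginary parts [26]. If the output is a qsample, that qubit ends unentangled. This gives the preparation claim and BQP-hardness. Membership in BQP follows from Theorem 2 of [1], which simulates $H_t$ in a number of steps polynomial in $d$, $N$, $\max|V|$, $\max|\partial_tV|$ and the inverse error. ∎

## Appendix E: Proof of Theorem 5

### 1. Quantum upper bound

The amplitude satisfies
$$\partial_t\psi=-\tfrac12\big[v\cdot\nabla\psi+\nabla\cdot(v\psi)\big].$$
Where $\psi>0$, this is the equation derived in [1]. Where $\psi=0$ and $0<t<1$, both sides vanish, because $\psi$ has a minimum there. Define
$$A\varphi=\Big(\tfrac12\sqrt{MB}\,\varphi,\ \sqrt{M/B}\,\nabla\varphi\Big),\qquad\Omega_t(y_0,y)=\frac1M\big(-v_t\cdot y,\ y_0v_t\big).$$
Then $\partial_t\psi=A^\dagger\Omega A\psi$ and $\|A\psi\|^2\le\Lambda/2$. At each $(t,x)$, the matrix $\Omega$ is real and antisymmetric, with norm at most $1$.

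Let $\mathcal H=L^2(\mathbb T^d)$ and $\mathcal C=L^2([0,1];\mathcal H^{d+1})$. Given $(\varphi_0,f)\in\mathcal H\oplus\mathcal C$, solve
$$\dot\varphi=-A^\dagger A\varphi+\sqrt2A^\dagger f,\qquad g=f-\sqrt2A\varphi$$
separately in each Fourier mode. In each mode, $\frac d{dt}|\varphi|^2=|f|^2-|g|^2$, and the system can be solved backward from $(\varphi_1,g)$. So $W:(\varphi_0,f)\mapsto(\varphi_1,g)$ is unitary. It does not depend on the oracle.

Take $f=(1+\Omega)A\psi/\sqrt2$, so that $\|f\|^2\le\Lambda/2$. With $\varphi_0=\psi_0$, the solution is $\varphi=\psi$, and $g=(\Omega-1)A\psi/\sqrt2$. The pointwise orthogonal matrix $O=(1+\Omega)(\Omega-1)^{-1}$ takes $g$ back to $f$. It costs two queries, one to compute $v_t(x)$ and one to uncompute it. Hence the unitary $S=(1\oplus O)W$ satisfies
$$S(\psi_0,f)=(\psi_1,f).$$

As in [19], work in $\mathcal H^{\oplus n}\oplus\mathcal C$, and apply $S$ to $\mathcal C$ and each copy of $\mathcal H$ in turn. This takes $(\psi_0,\dots,\psi_0,f)/\sqrt n$ exactly to $(\psi_1,\dots,\psi_1,f)/\sqrt n$.

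Now omit $f$. The input becomes one copy of $\psi_0$, tensored with a uniform index register. The output is within $2\|f\|/\sqrt n$ of $\psi_1$, tensored with the same register. Take $n=\lceil2\Lambda/\epsilon^2\rceil$.

### 2. Classical upper bound

Set
$$\lambda=C\Lambda^2\epsilon^{-2}\log(\Lambda/\epsilon),\qquad\kappa^{-2}=8\log(\lambda/\epsilon),\qquad\sigma=\frac M{\lambda\kappa}.$$
For large $C$, we have $\lambda\sigma^2B^2/4\le\epsilon^2$. Put $\theta=v/(\lambda\sigma)$, so that $|\theta|\le\kappa$.

The algorithm jumps at the times of a Poisson process of rate $\lambda$. At each jump it draws a standard Gaussian vector $\xi$, and lets $c$ be $\theta_t(x)\cdot\xi$ clipped to $[-1/2,1/2]$. It moves to $x\pm\sigma\xi$ with probability $(1\pm c)/2$. Writing $Df=f(x+\sigma\xi)-f(x)$, its generator is
$$Lf=\lambda\,\mathbb E[(1+c)Df].$$

Let $r_t=\mathbb E\,p_t(\cdot+\sigma\xi)$, and let $\mathcal E(f)=\lambda\int r\,\mathbb E(Df)^2$. For measurable $f$ with values in $[0,1]$, define the residual $\mathcal R(f)=\int f\,\partial_tr-\int r\,Lf$. By (1) and Gaussian integration by parts,
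$$\mathcal R(f)=\lambda\!\int p\,\mathbb E[(\theta\cdot\xi-c)Df]+\lambda\!\int(p-r)\,\mathbb E[c\,Df]+\frac\lambda2\!\int\mathbb E[Dr\,Df].$$
The first term has magnitude at most $\lambda e^{-1/(8\kappa^2)}=\epsilon$.

For the other terms, note that $\|\sqrt p-\sqrt r\|^2$ and $\int\mathbb E(D\sqrt r)^2$ are both at most $\sigma^2B^2/4$. The first bound follows from the triangle inequality in $L^2$, and the second from convexity of Fisher information. Now use $|a-b|\le2\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ with $b=r(x)$, together with $|Df|\le1$ and Cauchy–Schwarz. This gives
$$|\mathcal R(f)|\le2\epsilon+2\epsilon\sqrt{\mathcal E(f)}.\tag{E1}$$

Fix a measurable set. Let $f_t(x)$ be the probability that the algorithm, started at $(t,x)$, ends in it. Then $\partial_tf=-Lf$, so
$$\frac d{dt}\int rf=\mathcal R(f),\qquad\frac d{dt}\int rf^2\ge\mathcal R(f^2)+\tfrac12\mathcal E(f).$$
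Put $E=\int_0^1\mathcal E(f_t)\,dt$. Since $\mathcal E(f^2)\le4\mathcal E(f)$, the second relation and (E1) give $E/2\le1+2\epsilon+4\epsilon\sqrt E$. Thus $E=O(1)$. The first relation now gives
$$\Big|\int r_1f_1-\int r_0f_0\Big|=O(\epsilon).$$

Replacing $r$ by $p$ at both ends costs $O(\sigma B)=O(\epsilon)$. So the output is within $O(\epsilon)$ of $p_1$. Each jump uses one query, and stopping after $O(\lambda)$ jumps costs a further $\epsilon$.

### 3. Lower bounds

Let $p_0$ be uniform in every coordinate but the first. In that coordinate, let $\sqrt{p_0}$ be a smooth bump of width $w=C/B\le1/8$, with $C$ chosen so that the bandwidth is at most $B$. Choose an even integer $q=\Theta(\Lambda)$ with $M/(2q)\in[2w,4w]$, and put $m=q^2$.

Fix a smooth function $\beta$ supported in $(0,1)$, with values in $[0,1]$ and integral $1/2$. For $z\in\{\pm1\}^m$, let
$$v_t(x)=M\sum_{j=0}^{m-1}z_j\,\beta(mt-j)\,e_1.$$
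This flow translates $p_0$, so its bandwidth is constant. A query to $v$ costs $O(1)$ queries to $z$.

The final displacement is $M\sum_jz_j/(2m)$. The cases $\sum_jz_j=0$ and $\sum_jz_j=\sqrt m$ therefore give densities $p_1$ with disjoint supports, and one approximate sample distinguishes them. This is the gap majority problem. It needs $\Omega(m)$ randomized queries, and $\Omega(\sqrt m)$ quantum queries by [27]. ∎
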